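# A short proof of weight convergence in semiparametric model averaging for multiple categories

Claude

*Autonomous unpublished manuscript*

**Abstract**

Model averaging often uses one sample both to fit the candidate models and to weight them. Li, Lv, Wan and Liao (2022) obtained a convergence rate for the least squares weights of varying coefficient multinomial logistic models, handling this double use of the data by expanding each maximum likelihood estimator about a pseudo-true value. We give a short proof that requires no analysis of these estimators. Whatever its coefficients, a logistic fit is an average of linear classification rules, and such rules are too few for any of them to be strongly correlated with the noise. As in the original theorem, the observations are independent and identically distributed and the number of categories is fixed. Of the original technical conditions we retain only a lower eigenvalue bound for the Gram matrix of fitted probabilities and a growth bound on the minimal risk. Under these two conditions we obtain the original conclusion with a slightly faster rate.

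**Keywords:** Boosting, Convex hull, Model averaging, Multinomial logit, Random utility, Weight convergence.

## 1 Introduction

A model average is only as good as its weights, and it is natural to ask how far weights chosen from the data lie from those that minimize the prediction risk. When the candidate predictions are fixed in advance, this is a question about least squares on a simplex. It becomes harder when the candidates have been fitted to the same responses, since the regressors then depend on the errors. This paper shows that for multinomial logistic candidates the dependence can be handled in a few lines.

Hansen (2007) and Wan et al. (2010) established the asymptotic optimality of Mallows weights for linear models, and Bellec (2018) derived oracle inequalities for aggregating affine estimators without sample splitting. For categorical responses, Li et al. (2022) introduced a semiparametric model averaging prediction (SMAP) based on varying coefficient multinomial logistic models. Their Theorem 1 bounds the distance between the estimated and the optimal weights. More recently, Wan et al. (2025) gave nonasymptotic bounds for cross-validation weights in high dimensions, making use of the optimality condition on the simplex, and Yu et al. (2026) bounded the excess risk of averaged Lasso estimators. These two papers concern other weight criteria. Like Li et al. (2022), they rely on each fitted candidate being close to a pseudo-true model.

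The only earlier proof of the SMAP theorem that we know is the original one. Following Fan and Peng (2004), it examines the criterion on a small sphere about the optimal weights and splits the increment into four terms. Most of the work then goes into replacing the fitted probabilities by their pseudo-true versions. This takes an expansion of the logistic link, eigenvalue bounds for the spline designs, an expansion of the likelihood equations, control of the inverse Hessians and a moment bound for the scores.

Our proof replaces that analysis by one observation: given the covariates, all possible logistic fits lie in the convex hull of a finite set that does not depend on the responses. The ingredients are classical. Logit probabilities are the choice probabilities of a randomly perturbed maximum (McFadden, 1974; Yellott, 1977), a fact also known as the Gumbel-max trick. Chernozhukov et al. (2026) recently used this representation by random threshold shifts in Gaussian approximation. Counting linear classifications and taking a union bound goes back to Cover (1965) and Vapnik and Chervonenkis (1971). Passing from simple classifiers to their convex hull is familiar from the theory of neural networks and boosting (Gurvits and Koiran, 1997; Koltchinskii and Panchenko, 2002). Our contribution is to see that these facts make the likelihood analysis unnecessary.

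The resulting argument has three merits. Firstly, it is short, and its only external tools are the Cauchy–Schwarz, Markov and Hoeffding inequalities. Secondly, it does not use the Hessian condition, the moment condition, the upper eigenvalue condition or the interior point assumption of the original theorem. Thirdly, it does not depend on how the coefficients were estimated. It therefore also covers least squares averaging of boosted candidates, under the corresponding eigenvalue and risk conditions.

Section 2 describes the procedure and states the results. Section 3 discusses their scope. The complete proof is in the Appendix.

## 2 Methodology

### 2.1 Averaging varying coefficient multinomial logit models

Let $(\boldsymbol X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed, with $\boldsymbol X_i=(X_{i1},\dots,X_{ip})^T$ and $Y_i\in\{1,\dots,J\}$. The number of categories $J\ge2$ is fixed, while $p$ may grow with $n$. Write $p_{ij}=\Pr(Y_i=j\mid \boldsymbol X_i)$. No model is assumed for these probabilities.

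There are $p$ candidate models, and the $s$th takes $X_{is}$ as its index variable. Let $\boldsymbol B(\cdot)$ be a vector of $K_n$ B-spline basis functions. The design vector $\boldsymbol\Pi_i^{(s)}\in\mathbb R^{pK_n}$ is formed by stacking $\boldsymbol B(X_{is})$ and the vectors $X_{ik}\boldsymbol B(X_{is})$, $k\ne s$. The fitted probabilities are

$$
\hat p_{ij}^{(s)}=\frac{\exp\big(\boldsymbol\Pi_i^{(s)T}\hat{\boldsymbol\gamma}_j^{(s)}\big)}{\sum_{l=1}^J\exp\big(\boldsymbol\Pi_i^{(s)T}\hat{\boldsymbol\gamma}_l^{(s)}\big)},\qquad i=1,\dots,n,\quad j=1,\dots,J. \tag{1}
$$

Here $\hat{\boldsymbol\gamma}_J^{(s)}=\boldsymbol 0$, and the vector $\hat{\boldsymbol\gamma}^{(s)}$ of the other coefficients maximizes the multinomial log-likelihood $l_s$ of the $s$th model.

Let $\mathbf Y$, $\boldsymbol P$ and $\hat{\boldsymbol p}^{(s)}$ be the vectors in $\mathbb R^{nJ}$ with entries $\mathrm I(Y_i=j)$, $p_{ij}$ and $\hat p_{ij}^{(s)}$, respectively. Put $\hat{\mathbf P}=(\hat{\boldsymbol p}^{(1)},\dots,\hat{\boldsymbol p}^{(p)})$. On the simplex $\mathcal W=\{\boldsymbol w\in[0,1]^p:\sum_s w_s=1\}$, define the criterion and the risk by

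$$
\Delta(\boldsymbol w)=\|\mathbf Y-\hat{\mathbf P}\boldsymbol w\|^2,\qquad R(\boldsymbol w)=E\|\boldsymbol P-\hat{\mathbf P}\boldsymbol w\|^2, \tag{2}
$$

where $\|\cdot\|$ is the Euclidean norm. Let $\hat{\boldsymbol w}$ minimize $\Delta$ over $\mathcal W$, let $\boldsymbol w^0$ minimize $R$ over $\mathcal W$, and set $\psi_n=R(\boldsymbol w^0)$. Both minimizers exist by compactness. Since $\Delta$ is convex, its local and global minimizers on $\mathcal W$ are the same.

Li et al. (2022) take $\boldsymbol w^0$ to be an interior point of $\mathcal W$ and impose the following conditions. In them, $\boldsymbol\gamma^{(s)*}$ maximizes $E\,l_s$, the symbols $\lambda_{\min}$ and $\lambda_{\max}$ denote extreme singular values, and $c$, $C$ and $\delta$ are positive constants.

**Condition 1.** *The inverse of the Hessian of $l_s/n$ has largest singular value $O_p(1)$, uniformly over $s$ and over arguments between $\hat{\boldsymbol\gamma}^{(s)}$ and $\boldsymbol\gamma^{(s)*}$.*

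**Condition 2.** *Every entry of every $\boldsymbol\Pi_i^{(s)}$ has second moment less than $C$.*

**Condition 3.** *(a) $\Pr\{\lambda_{\min}(\hat{\mathbf P}^T\hat{\mathbf P}/n)>c\}\to1$. (b) $\lambda_{\max}(\hat{\mathbf P}^T\hat{\mathbf P}/n)=O_p(p)$.*

**Condition 4.** *$\psi_n^{1/2}=o(K_np^{3/2}n^{\delta})$.*

Their theorem states that, under all these assumptions, some local minimizer of $\Delta$ satisfies

$$
\|\hat{\boldsymbol w}-\boldsymbol w^0\|=O_p\big(K_np^2n^{-1/2+\delta}\big). \tag{3}
$$

We prove it in the following stronger form, in which $\boldsymbol w^0$ may lie on the boundary of $\mathcal W$.

**Theorem 1.** *Under Condition 3(a), any minimizer $\hat{\boldsymbol w}$ of $\Delta$ over $\mathcal W$ satisfies*

$$
\|\hat{\boldsymbol w}-\boldsymbol w^0\|=O_p\left(\sqrt{\frac{\psi_n}{n}}+p\sqrt{\frac{K_n\log n}{n}}\right). \tag{4}
$$

*If Condition 4 also holds, then $\|\hat{\boldsymbol w}-\boldsymbol w^0\|=o_p(K_np^{3/2}n^{-1/2+\delta})$. In particular, Conditions 1–4 imply (3).*

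The first term in (4) reflects the error of the best model average. The second accounts for the noise and for its reuse in fitting the candidates. For fixed $p$ and under Condition 3(a), the weights are consistent whenever $\psi_n=o(n)$ and $K_n\log n=o(n)$.

**Remark 1.** The proof uses only the form of (1). The coefficients may be any measurable functions of the sample, such as penalized estimates or the output of a numerical solver that was stopped early.

### 2.2 Averaging AdaBoost candidates

Algorithm 1 of Li et al. (2022) refits each candidate on $M$ reweighted versions of the sample and returns

$$
\bar{\boldsymbol p}^{(s)}=\sum_{m=1}^M\nu_m^{(s)}\tilde{\boldsymbol p}_m^{(s)},\qquad \nu_m^{(s)}\ge0,\quad\sum_{m=1}^M\nu_m^{(s)}=1. \tag{5}
$$

Each $\tilde{\boldsymbol p}_m^{(s)}$ has the form (1), and the mixing proportions depend on the data. Such mixtures require no further argument.

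**Corollary 1.** *Replace the columns of $\hat{\mathbf P}$ by vectors of the form (5), both in (2) and in Condition 3(a), and define $\hat{\boldsymbol w}$, $\boldsymbol w^0$ and $\psi_n$ accordingly. Then Theorem 1 remains valid, with no restriction on $M$.*

**Remark 2.** In Corollary 1 the weights still minimize the unweighted least squares criterion. Algorithm 2 of Li et al. (2022) also boosts the weights by reweighting that criterion. This further step is covered neither by their theorem nor by ours.

## 3 Conclusion and discussion

Once the Gram matrix of the fitted candidates is bounded below, the rate for the SMAP weights follows from the shape of the logistic link and the number of coefficients. It is not necessary to show that any coefficient estimate converges.

The bound (4) gives consistency only when $\psi_n=o(n)$. The original theorem has the same limitation, because Condition 4 forces $\psi_n=o(n)$ whenever the rate in (3) tends to zero. We do not claim that (4) is optimal. In particular, its logarithm comes from a union bound, and is absorbed by the factor $n^\delta$ in (3). A rate for the boosted weights mentioned in Remark 2 would be a natural next step.

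## Appendix

**Proof of Theorem 1.** Put $\boldsymbol e=\mathbf Y-\boldsymbol P$, $D=J(pK_n+1)$ and $N=(nJ^2)^D$.

*Step 1. Each fit is a mixture of at most $N$ classifications determined by the covariates.* Fix the covariates and the index $s$. For $\boldsymbol\theta=(\boldsymbol\gamma_j,b_j)_{j=1}^J\in\mathbb R^D$, give subject $i$ the scores

$$
u_{ij}=\boldsymbol\Pi_i^{(s)T}\boldsymbol\gamma_j+b_j,\qquad j=1,\dots,J.
$$

The ties $u_{ij}=u_{il}$, $j<l$, define fewer than $nJ^2$ hyperplanes in $\mathbb R^D$. For $\boldsymbol\theta$ off these hyperplanes, let $\boldsymbol h(\boldsymbol\theta)\in\{0,1\}^{nJ}$ indicate the highest scoring category of each subject. Let $\mathcal H_s$ be the set of values of $\boldsymbol h$. It depends only on the covariates.

Now $k$ hyperplanes cut $\mathbb R^D$ into at most $(k+1)^D$ regions. This is trivial if $k=0$ or $D=0$. Otherwise the last hyperplane adds at most as many regions as the others cut it into, so induction gives the bound $k^D+k^{D-1}\le(k+1)^D$. Since $\boldsymbol h$ is constant on each region, $|\mathcal H_s|\le N$.

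Take any $\boldsymbol\gamma_1,\dots,\boldsymbol\gamma_J$ and set $b_j=-\log T_j$, where $T_1,\dots,T_J$ are auxiliary independent standard exponential variables. For each $i$, the variables $\exp(-u_{ij})$, $j=1,\dots,J$, are independent exponentials with rates $a_{ij}=\exp(\boldsymbol\Pi_i^{(s)T}\boldsymbol\gamma_j)$. Ties have probability zero, and the $j$th of these variables is the smallest with probability

$$
E_T\,h_{ij}(\boldsymbol\theta)=\int_0^\infty a_{ij}\exp\Big(-t\sum_{l=1}^Ja_{il}\Big)\,dt=\frac{a_{ij}}{\sum_{l=1}^J a_{il}}.
$$

This identity holds for all coefficients, and so it holds for the fitted ones. By (1), $\hat{\boldsymbol p}^{(s)}$ therefore lies in the convex hull of $\mathcal H_s$, whatever the responses are. Consequently

$$
\big|\boldsymbol e^T\hat{\boldsymbol p}^{(s)}\big|\le\max_{\boldsymbol h\in\mathcal H_s}|\boldsymbol e^T\boldsymbol h|. \tag{6}
$$

*Step 2. The noise term.* If $\boldsymbol h$ assigns subject $i$ to category $j_i$, then $\boldsymbol e^T\boldsymbol h=\sum_{i}\{\mathrm I(Y_i=j_i)-p_{ij_i}\}$. Given the covariates, this is a sum of $n$ independent centered Bernoulli variables. By Hoeffding's (1963) inequality, such a sum exceeds $t>0$ in absolute value with probability at most $2\exp(-2t^2/n)$. Take $t=(n\log N)^{1/2}$ and apply a union bound to the at most $pN$ elements of $\bigcup_s\mathcal H_s$. Using (6) and averaging over the covariates, we obtain

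$$
\Pr\Big\{\|\hat{\mathbf P}^T\boldsymbol e\|>(pn\log N)^{1/2}\Big\}\le pN\cdot\frac{2}{N^2}\le\frac1n, \tag{7}
$$

where the last inequality holds because $N\ge4^Dn\ge2pn$.

*Step 3. Least squares on the simplex.* Let $\boldsymbol d=\hat{\boldsymbol w}-\boldsymbol w^0$ and $\boldsymbol r=\boldsymbol P-\hat{\mathbf P}\boldsymbol w^0$. The derivative of $\Delta$ at $\hat{\boldsymbol w}$ along the segment towards $\boldsymbol w^0$ is nonnegative, that is, $(\mathbf Y-\hat{\mathbf P}\hat{\boldsymbol w})^T\hat{\mathbf P}\boldsymbol d\ge0$. Since $\mathbf Y-\hat{\mathbf P}\hat{\boldsymbol w}=\boldsymbol r+\boldsymbol e-\hat{\mathbf P}\boldsymbol d$, the Cauchy–Schwarz inequality gives

$$
\|\hat{\mathbf P}\boldsymbol d\|^2\le\|\boldsymbol r\|\,\|\hat{\mathbf P}\boldsymbol d\|+\|\hat{\mathbf P}^T\boldsymbol e\|\,\|\boldsymbol d\|.
$$

On the event in Condition 3(a) we have $\|\boldsymbol d\|\le\|\hat{\mathbf P}\boldsymbol d\|/\sqrt{cn}$. Substitute this on the right and cancel $\|\hat{\mathbf P}\boldsymbol d\|$, the case $\boldsymbol d=\boldsymbol 0$ being trivial. This yields

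$$
\|\boldsymbol d\|\le\frac{\|\hat{\mathbf P}\boldsymbol d\|}{\sqrt{cn}}\le\frac{\|\boldsymbol r\|}{\sqrt{cn}}+\frac{\|\hat{\mathbf P}^T\boldsymbol e\|}{cn}. \tag{8}
$$

Since $E\|\boldsymbol r\|^2=\psi_n$, Markov's inequality gives $\|\boldsymbol r\|=O_p(\psi_n^{1/2})$. Also $\log N=O(pK_n\log n)$, so (7) and (8) prove (4).

Finally, divide the two terms in (4) by $K_np^{3/2}n^{-1/2+\delta}$. The first ratio tends to zero by Condition 4, and the second is at most $n^{-\delta}(\log n)^{1/2}$, which also tends to zero. This proves the remaining assertions. ∎

**Proof of Corollary 1.** By Step 1, each $\tilde{\boldsymbol p}_m^{(s)}$ lies in the convex hull of $\mathcal H_s$, and hence so does $\bar{\boldsymbol p}^{(s)}$. Thus (6) holds for the new columns, and Steps 2 and 3 are unchanged. ∎
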